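# Stabilizing network bargaining games with middlemen

Claude

*Autonomous unpublished manuscript*

**Abstract** In a network bargaining game every deal is an edge. For deals of unit value, Ahmadian, Hosseinzadeh and Sanità showed that a smallest set of players whose removal makes the game stable can be found in polynomial time, and that removing a minimal such set never lowers the total value. We ask what happens when a deal is a path, with two traders at its ends and middlemen in between, all of them players. We prove that both statements survive when the deals have unit value and are the non-zero $A$-paths of a group-labelled graph. This includes Mader's paths, which join traders of different types. The number of players that must be blocked is exactly twice the difference between the fractional and integral packing numbers, and a game is stable if and only if its inessential players cannot make a deal. If deals are instead governed by a fixed compatibility graph on the types, without isolated vertices, our results apply when that graph is complete multipartite. In every other case minimal blocking can lose value and deciding stability is NP-hard. Finally, for Mader's paths, stabilizing a prescribed set of deals admits a 2-approximation and is at least as hard to approximate as vertex cover.

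**Mathematics Subject Classification** 05C70 · 05C85 · 90C27 · 91A12 · 91B26

## 1 Introduction

In cooperative matching games [18] and network bargaining games [12], the players are the vertices of a graph, and each edge is a deal whose value its two ends may share. Such a game need not have a stable outcome, and one may try to create one by blocking some players. For deals of unit value, Ahmadian, Hosseinzadeh and Sanità [1] proved two facts about this operation. Blocking an inclusion-wise minimal stabilizing set does not decrease the size of a maximum matching, and a smallest stabilizing set can be computed in polynomial time.

The first fact has a counterpart for blocking edges, due to Bock et al. [2], and it is noted in [1] that the proof for edges does not transfer to vertices. One can put the two operations on the same footing by regarding an edge as a player too: a middleman who knows two traders. But a middleman may well know many players, and a deal may pass through a long chain of middlemen. This leads to the question of this paper: *can a market with middlemen still be stabilized efficiently, and at no loss of value, by blocking players?*

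A *network* $G$ consists of a loopless multigraph $(V,E)$, a group $\Gamma$, and a label $\psi(uv)\in\Gamma$ for each direction of each edge, where opposite directions have inverse labels. The vertices are the *players*. Those in a given set $T$ are *traders*, and each trader $t$ has a *valuation* $\pi(t)\in\Gamma$. The other players are *middlemen*. A path starting at a trader $s$ *delivers* the product of $\pi(s)$ and its edge labels, taken in order. A path from $s$ to a different trader $t$ is a *deal* if it does not deliver $\pi(t)$; this does not depend on its direction. Deals are thus the non-zero $A$-paths of [4]. Some examples are the following.

- If all labels are trivial, a deal is a path joining two traders with different valuations. These are Mader's paths [14], and we call such a network *typed*. If moreover $T=V$ and the valuations are distinct, we recover the game of [1].
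- Suppose that two traders can deal only through one of some licensed middlemen. Take $\Gamma=\mathbb Z_2^E$, label each edge at a licensed middleman by its own unit vector, and let all other labels and all valuations be zero.
- With $\Gamma=\mathbb Z_2$, all labels 1 and all valuations 0, the deals are the paths of odd length between traders.

Each deal has unit value and occupies all of its players. A *packing* is a set of vertex-disjoint deals, and $\nu(G)$ is the maximum size of a packing. A player is *inessential* if some maximum packing avoids it, and *essential* otherwise. A *fractional packing* gives non-negative weights to the deals, with total at most 1 at each vertex. By duality, its maximum value is

$$\nu_f(G)=\min\{\,y(V)\;:\;y(P)\ge 1\ \text{ for every deal }P,\ \ y\in\mathbb R^V_{\ge0}\,\},$$

where $y(P)$ is the sum of $y$ over the vertices of $P$. Feasible vectors $y$ are called *covers*.

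A *stable outcome* is a packing $\mathcal P$ with a cover $y$ such that $y(V)=|\mathcal P|$. The members of each deal in $\mathcal P$ then share its value, and no group of players gains by making another deal. We call $G$ *stable* if it has a stable outcome, that is, if

$$\sigma(G):=2\big(\nu_f(G)-\nu(G)\big)$$

is zero. Equivalently, the cooperative game $U\mapsto\nu(G[U])$ has a non-empty core [5].

**Vertex-stabilizer problem with middlemen:** *Given a network $G$, find a smallest* vertex-stabilizer, *that is, a set $S$ of traders and middlemen such that $G\setminus S$ is stable.*

Throughout, a group operation or comparison counts as one computational step.

**Our results and techniques** We prove that removing a minimal vertex-stabilizer from a network never decreases $\nu$ (Theorem 1). A smallest vertex-stabilizer has exactly $\sigma(G)$ players and can be found in polynomial time (Theorem 2). The usual description of stable graphs also extends: a network is stable if and only if no deal consists of inessential players (Theorem 3). As a consequence, a market whose players arrive over time can be kept stable and at full value without ever expelling an admitted player (Corollary 1).

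Theorem 1 contains the value-preservation theorems for unit-weight games in [1], [2] and [15]. Given a graph with vertex capacities $c$, replace each vertex $v$ by $c_v$ traders with a common valuation particular to $v$. Replace each edge by a middleman adjacent to the traders of its two ends. In this typed network, $\nu$ and $\nu_f$ are the integral and fractional $c$-matching numbers. Blocking a trader lowers a capacity by one, and blocking a middleman deletes an edge. Theorem 1 covers both operations and any mixture of them.

The proofs start from the min-max theorem of Chudnovsky et al. [4]. In Sect. 2 we split the network into *cells*, which play the role of factor-critical components, and describe maximum packings by assignments of cells to jobs. This extends the bipartite reformulation of [1]. A new difficulty is that a cell can contain complicated routing, so it is not evident that it supports a fractional packing larger than its integral ones. We prove this for every cell that contains a deal, by a shortest-path argument on the dual. In Sect. 3 we derive two monotonicity properties: removing essential players never decreases $\sigma$, and removing one inessential player decreases it by at most one.

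We also determine where the analogy with matchings stops. For a given maximum matching, a smallest vertex-stabilizer that avoids it can be found in polynomial time [1]. In typed networks the corresponding problem has a 2-approximation (Theorem 4), and it is at least as hard to approximate as vertex cover (Theorem 5). Finally, suppose that a fixed graph $R$ without isolated vertices specifies which types of traders may deal. Unless $R$ is complete multipartite, Theorem 1 fails and deciding stability is NP-hard (Theorem 6).

**Related works** Ito et al. [9] independently solved the vertex-stabilizer problem for unweighted graphs. Koh and Sanità [13] solved it for arbitrary edge values, and Gerstbrein, Sanità and Verberk [8] showed that it is NP-hard with vertex capacities. Sanità and Verberk [15] gave a polynomial-time algorithm for reducing capacities. In all these games a deal has two players. We treat unit values only, so the weighted results of [13, 15] are not subsumed. To our knowledge, stabilizers of path-packing games have not been studied.

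Edmonds–Gallai-type decompositions are known for Mader's paths [17] and for non-zero $A$-paths [3]. Our Lemma 1 is a variant of the saturation arguments in [3, 4], and we claim no novelty for it. Theorem 2 implies that $2\nu_f(G)$ is always an integer. For typed networks this follows from Garg, Vazirani and Yannakakis [7]. Related half-integrality theorems concern edge-capacitated odd paths [16] and packings of non-zero *walks* [10]. The walk relaxation differs from ours and does not describe the core: a single trader on a cycle with non-trivial label product gives it value $1/2$, although there is no deal.

## 2 Reformulation as an assignment problem

If a deal is cut at its inner traders, at least one piece is a deal. Hence any packing can be *shortened* to one of the same size whose deals have no inner traders.

### 2.1 Cells

A *certificate* consists of a set $W\subseteq V$, a set $B$ with $T\setminus W\subseteq B\subseteq V\setminus W$, and an extension of $\pi$ to $B$. An edge $uv$ is *neutral* if $u,v\in B$ and $\pi(u)\psi(uv)=\pi(v)$. The *cells* are the components left after deleting $W$ and all neutral edges. For a cell $K$, put $B_K=B\cap K$ and $m_K=\lfloor |B_K|/2\rfloor$. The *value* of the certificate is $|W|+\sum_K m_K$.

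**Proposition 1** [3, 4] *For every network, $\nu(G)$ is the minimum value of a certificate, and a maximum packing can be computed in polynomial time.*

In [3, 4] all valuations are trivial and the extension of $\pi$ is expressed by relabelling edges. Replacing $\psi(uv)$ by $\pi(u)\psi(uv)\pi(v)^{-1}$, with $\pi=1$ where undefined, translates between the two forms.

We regard each cell $K$ as a network with trader set $B_K$. A *plan* for $K$ is a packing of $m_K$ deals in this network. When $|B_K|$ is odd, exactly one vertex of $B_K$ is not an end of a deal in the plan, and we call it the *root*. The root may be an inner vertex of one of these deals.

**Lemma 1** *One can compute in polynomial time a certificate of value $\nu(G)$ in which every cell $K$ has $|B_K|=2m_K+1$ and satisfies the following.*

(a) *Every vertex of $K$ is avoided by some plan.*

(b) *For every $u\in K\setminus B$ and $\alpha\in\Gamma$, there is a plan and a path in $K$ from its root to $u$ that is disjoint from the plan and does not deliver $\alpha$.*

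*Proof* Start with $H=G$ and $W=\emptyset$, and apply two operations as long as possible. The first deletes an essential player of $H$ and adds it to $W$. The second *promotes* a middleman of $H$ to a trader, with some valuation for which $\nu(H)$ does not increase. There are at most $2|V|$ operations, and $|W|+\nu(H)=\nu(G)$ holds throughout.

To test whether $u$ can be promoted, first try the valuation 1. If this increases $\nu(H)$, a larger shortened packing contains a deal that delivers some $\beta\ne1$ to $u$. The same packing rules out every valuation other than $\beta$, so it remains only to try $\beta$.

Let $B$ be the trader set of the final network $H$, and take a minimum certificate $(W',B',\pi')$ for $H$. A vertex of $W'$ would be essential, and a vertex $u\in B'\setminus B$ could be promoted with valuation $\pi'(u)$. So $W'=\emptyset$ and $B'=B$. Thus $\nu(H)=\sum_K m_K$, and $(W,B,\pi)$ has value $\nu(G)$.

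A shortened deal of $H$ contains no neutral edge, so it lies in one cell. Every shortened maximum packing of $H$ therefore consists of one plan for each cell. Since all players of $H$ are inessential, (a) follows.

Promoting $u\in K\setminus B$ with valuation $\alpha$ increases $\nu(H)$. A larger shortened packing again splits among the cells, and it must have $m_K+1$ deals in $K$. Their ends are all of $B_K\cup\{u\}$, which proves (b) and shows that $|B_K|$ is odd. If $K\subseteq B$, then $|B_K|$ is odd by (a). □

We fix this certificate for the rest of Sects. 2 and 3. A cell is *small* if $m_K=0$ and *large* otherwise. A small cell may have many vertices.

**Lemma 2** *Every large cell $K$ has a fractional packing of value $m_K+\frac12$.*

*Proof* Otherwise $K$ has a cover $y$ of weight $m_K+\eta$ with $\eta<\frac12$. Any vertex set disjoint from a plan has weight at most $\eta$. So each vertex of $B_K$ has weight at most $\eta$, and so does each path given by Lemma 1(b).

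Associate each vertex of $B_K$ with itself, and each other vertex with a vertex of $B_K$ from which it is reached by a path of weight at most $\eta$. Since $K$ is connected and $|B_K|\ge3$, some two adjacent vertices are associated with different members of $B_K$. Hence a lightest path $Z$ between distinct vertices of $B_K$ has weight at most $2\eta<1$. Choose $Z$ with no inner vertex in $B_K$, and let $s,t$ be its ends.

As $y$ is a cover, $Z$ is not a deal. So at each $z\in Z$ it delivers the same element $\rho(z)$ from either end. Also $Z$ is not a single edge, since $K$ has no neutral edges.

Let $u$ be the last inner vertex of $Z$ such that the part of $Z$ strictly before $u$ has weight at most $\eta$. The part strictly after $u$ also has weight at most $\eta$: either it is just $t$, or the rest of $Z$ weighs more than $\eta$. By Lemma 1(b), there is a path $Q$ from some $r\in B_K$ to $u$, of weight at most $\eta$, that does not deliver $\rho(u)$. Let $z_2$ be the first vertex of $Q$ on $Z$ to which $Q$ does not deliver $\rho(z_2)$. We distinguish two cases.

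*Case 1: $z_2$ is the first vertex of $Q$ on $Z$.* Then $r\notin Z$. Follow $Q$ to $z_2$, and continue along $Z$, away from $u$, to an end of $Z$. This is a deal of weight at most $2\eta$, a contradiction.

*Case 2: $Q$ meets $Z$ before $z_2$.* Let $z_1$ be the last such vertex. Replacing the segment of $Z$ between $z_1$ and $z_2$ by $Q[z_1,z_2]$ gives a deal $Z'$. By symmetry assume $r\ne t$. Since $Z$ is lightest,

$$y(Z[s,z_1])\le y(Q[r,z_1])\qquad\text{and}\qquad y(Z[z_2,u])\le y(Q[z_2,u]).$$

Let $q$ be the weight of the interior of $Q[z_1,z_2]$. Whatever the order of $z_1,z_2,u$ on $Z$,

$$y(Z')\le y(Z[s,z_1])+q+y(Z[z_2,t])\le y(Z[s,z_1])+q+y(Z[z_2,u])+\eta\le y(Q)+\eta<1,$$

again a contradiction. □

### 2.2 Assignments

A cell has one vertex of $B$ to spare, namely its root. We now describe the uses to which it can be put. From here on, $T$ and the word "middleman" refer to the original network $G$, and we discard any valuations given to middlemen in $W$.

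There are two kinds of *jobs*.

- Each $b\in B\setminus T$ is a job. A cell *can do* it if the cell has a plan with root $b$, or a plan that avoids its root and whose root is joined to $b$ by a neutral edge. In the second case that edge is the *spur*.
- Each pair $(w,\alpha)\in W\times\Gamma$ is a job, called a *port* of $w$, except that $(w,\pi(w))$ is excluded for $w\in T$. A cell $K$ *offers* $\alpha$ to $w$ if it has a plan and a path from the root to $w$ that lies in $K\cup\{w\}$, is disjoint from the plan and delivers $\alpha$. This path is the *spur*. A cell *can do* the port $(w,\alpha)$ if it offers $\alpha$ to $w$.

By Lemma 1(a), $K$ can do the job $b$ exactly when $b\in K$ or a neutral edge joins $b$ to $K$.

Put $d_w=1$ for $w\in W\cap T$ and $d_w=2$ for $w\in W\setminus T$. An *assignment* gives distinct jobs to some of the cells, each a job that the cell can do, so that all of $B\setminus T$ and exactly $d_w$ ports of each $w\in W$ are assigned. Cells without a job are *idle*. A *realization* of an assignment chooses a plan for every cell, with a spur where required, witnessing that the cell can do its job. An idle cell may use any plan.

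Assignments are the integral flows that saturate all sink arcs of the following digraph $\mathcal N$. The source has an arc of capacity 1 to each cell, and each cell has uncapacitated arcs to the jobs it can do. Each job $b$ has an arc of capacity 1 to the sink. Each port of $w$ has an arc of capacity 1 to a node $w$, which has an arc of capacity $d_w$ to the sink.

**Lemma 3** *Every maximum packing $\mathcal P$ covers $W$, and there is an assignment with a realization whose plans and spurs use only vertices of $\mathcal P$.*

*Proof* Shorten $\mathcal P$. Say that $w\in W$ *owns* a deal that contains it, and that a cell $K$ owns a deal that contains two vertices of $B_K$. A subpath between consecutive vertices of $B$ that avoids $W$ is either a neutral edge or a path in one cell. A deal cannot consist of neutral edges only, so every deal has an owner. Each $w$ owns at most one deal, and each $K$ at most $m_K$. As $|\mathcal P|=|W|+\sum_K m_K$, all these bounds are attained and each deal has exactly one owner.

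A deal owned by $K$ has at most three vertices in $B_K$. Strip off its maximal initial and final segments of neutral edges, which we call *approaches* even if they have no edges. Cut the remainder at the vertices of $B$. Its first and last pieces lie in $K$, and they are equal or consecutive, since otherwise they would contain four vertices of $B_K$. So the remainder is a deal of $K$. These $m_K$ remainders form the plan of $K$.

A deal owned by $w$ consists of $d_w$ paths from traders in $B$ to $w$, which we also call approaches. Each consists of neutral edges followed by a path from a vertex of $B$ through its cell to $w$. The elements they deliver define $d_w$ distinct ports of $w$.

Direct every approach away from its trader. A vertex of $B$ on an approach, other than the last vertex of the approach, lies on no plan and is therefore the root of its cell. The approach leaves it either by a neutral edge to some $b\in B\setminus T$ or by a path through the cell to a port. Give the cell that job, with that spur.

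This assigns the ports and all vertices of $B\setminus T$ that lie on approaches. Any other $b\in B\setminus T$ is not an end of a deal in a plan. So it is the root of a cell that has no job yet, and we assign $b$ to that cell. □

### 2.3 Closed sets of cells

Fix an assignment and a realization. A cell $K$ *relieves* a cell $K'$ if $K$ can do the job of $K'$, or if that job is a port of some $w$ and $K$ can do an unassigned port of $w$. In both cases there is a path from $K$ to $K'$ in the residual graph of $\mathcal N$ that avoids the source and the sink. Sending a unit of flow along such paths gives the following observation.

(★) *If a chain of reliefs leads from an idle cell $K_0$ to another cell $K$, then there is an assignment whose set of idle cells is obtained by replacing $K_0$ with $K$.*

A set $\mathcal R$ of cells is *closed* if it contains every cell relieved by one of its members. For such a set, define:

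- $D$, the set of vertices of the cells in $\mathcal R$;
- $X$, the set of $w\in W$ whose assigned ports all go to cells in $\mathcal R$;
- $Y$, the set of vertices outside $D\cup X$ that are traders, or are jobs of cells in $\mathcal R$, or have a port assigned to a cell in $\mathcal R$.

A middleman $w\in Y\cap W$ has exactly one port $(w,\alpha)$ assigned to $\mathcal R$, and we put $\pi(w)=\alpha$. Let $G'$ be the network $G\setminus(D\cup X)$ with trader set $Y$. The set of all cells is closed, and for it $X=W$ and $G'$ is empty.

**Lemma 4** *Let $\mathcal R$ be closed.*

(i) *Every deal of $G$ meets $X$, or has two vertices in $B_K$ for some $K\in\mathcal R$, or contains a deal of $G'$.*

(ii) *Let $\mathcal Q$ be a packing of $G'$ and $\mathcal I$ a set of idle large cells in $\mathcal R$. Then $G$ has a fractional packing of value*

$$|\mathcal Q|+|X|+\sum_{K\in\mathcal R}m_K+\tfrac12|\mathcal I|,$$

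*which is integral if $\mathcal I=\emptyset$. Each vertex of $X$ lies on just one of its deals. Outside $D$ it uses only $X$ and the vertices of $\mathcal Q$. In a cell $K\in\mathcal R\setminus\mathcal I$ it uses only the plan and spur of $K$.*

*Proof* (i) We first claim that every edge $uv$ with $u\in K\in\mathcal R$ and $v\notin D\cup X$ satisfies

$$u\in B,\qquad v\in Y,\qquad \pi(u)\psi(uv)=\pi(v).\tag{1}$$

If $v\notin W$, the edge joins two cells and is neutral. Then $v$ is a trader or a job that $K$ can do, and so $v\in Y$ by closedness.

Let $v\in W\setminus X$. By closedness, every port of $v$ that $K$ can do is assigned, and is assigned to a cell in $\mathcal R$. If $v$ is a trader, there is no such port, as $v\notin X$. If $v$ is a middleman, there is at most one. By Lemma 1, $K$ offers some element to $v$. So in both cases $v\in Y$, and $\pi(v)$ is the only element that $K$ offers to $v$. Lemma 1(b) now forces $u\in B$, and Lemma 1(a) gives the equation in (1).

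Consider a deal $P$ that avoids $X$ and has at most one vertex in each $B_K$, $K\in\mathcal R$. By (1), the neighbours of $K\setminus B$ lie in $K\cup X$. So $P$ avoids $K\setminus B$, since it could only enter and leave this set through two vertices of $B_K$. Every edge $uv$ of $P$ with an end in $D$ therefore has both ends in $(D\cap B)\cup Y$ and satisfies $\pi(u)\psi(uv)=\pi(v)$.

Cut $P$ at the vertices of $(D\cap B)\cup Y$, which include its ends. Some piece does not deliver the valuation of its last vertex. That piece avoids $D$ and is a deal of $G'$.

(ii) Let $B^*=B\cap(D\cup Y)$. Every $b\in B^*\setminus T$ is assigned to a cell in $\mathcal R$. For $b\in Y$ this holds by definition, and for $b\in D$ it holds because the cell containing $b$ can do this job. Let $p(b)$ be the root of the cell assigned to $b$. Then $p:B^*\setminus T\to B\cap D$ is injective.

If $b\in B^*$ is not in the image of $p$, the sequence $b,p(b),p^2(b),\dots$ has distinct terms and stops at a trader. In reverse, it is a path of neutral edges that delivers $\pi(b)$ to $b$. Call it the *feed* of $b$. Feeds are pairwise disjoint. The vertices of a feed other than $b$ are roots of cells in $\mathcal R$ whose spurs are neutral edges. They therefore lie on no plan, on no spur to a port, and in no idle cell.

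The following vertices are outside the image of $p$ and so have feeds: the vertices of $Y\cap B$; the ends of the deals in the plans of $\mathcal R$; and the roots of those cells in $\mathcal R$ that are idle or assigned to ports.

For each port assigned to $\mathcal R$, join the spur to the feed of its root. The resulting paths form one deal through each $x\in X$. They also give a path delivering $\pi(w)$ to each middleman $w\in Y\cap W$, which we take as its feed. A trader in $Y\cap W$ is its own feed.

Now take the deals of $\mathcal Q$, the plans of the cells in $\mathcal R\setminus\mathcal I$, and the fractional packings of Lemma 2 in the cells of $\mathcal I$. Extend each of these deals at both ends by feeds. Together with the deals through $X$, they form the required fractional packing. □

Apply Lemma 4(ii) to the set of all cells with $\mathcal I=\emptyset$, choosing the plan of an idle cell by Lemma 1(a). This shows:

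(★★) *Every vertex of a cell that is idle in some assignment is inessential in $G$.*

## 3 Minimum cardinality vertex-stabilizers

Let $k$ be the largest number of idle large cells in an assignment, and call an assignment *optimal* if it attains $k$. For graphs, $k$ is the quantity in Lemma 2 of [1]. We write $\nu=\nu(G)$.

**Lemma 5** *We have $\sigma(G)=k$. Moreover, $G$ has a vertex-stabilizer of size $k$ and a minimum cover with values in $\{0,\frac12,1\}$.*

*Proof* Fix an optimal assignment. Lemma 4(ii), applied to all cells, gives $\nu_f(G)\ge\nu+k/2$.

Let $\mathcal R$ be the smallest closed set containing the idle small cells. By (★) and optimality, all cells in $\mathcal R$ are small. We count the cells outside $\mathcal R$ in two ways. Since $|B_K|=2m_K+1$, their number is $|B\setminus D|-2\sum_K m_K$. On the other hand, $k$ of them are idle, and the others hold the jobs not assigned to $\mathcal R$. These jobs are the vertices of $B\setminus(D\cup Y)$, one port of each $w\in W\cap Y$, and two ports of each $w\in W\setminus(X\cup Y)$. Hence

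$$|B\setminus D|-2\sum_K m_K=k+|B\setminus D|+2|W\setminus X|-|Y|,$$

that is,

$$|Y|=k+2(\nu-|X|).\tag{2}$$

Put $y=1$ on $X$, $y=\frac12$ on $Y$, and $y=0$ elsewhere. By Lemma 4(i), $y$ is a cover, and by (2) its weight is $\nu+k/2$. So $y$ is a minimum cover and $\sigma(G)=k$.

Lemma 4(i), applied to a maximum packing, also shows that $G'$ has a packing $\mathcal Q$ of $\nu-|X|$ deals. Shorten it in $G'$. By (2), it then avoids a set $S$ of exactly $k$ vertices of $Y$. By Lemma 4(ii), $G\setminus S$ has a packing of size $\nu$. The restriction of $y$ to $G\setminus S$ is a cover of weight $\nu$, so $G\setminus S$ is stable. □

The next two lemmas describe how $\sigma$ changes when players are removed.

**Lemma 6** *If every player in $A$ is essential in $G$, then $\sigma(G\setminus A)\ge\sigma(G)$.*

*Proof* Fix an optimal assignment, and let $\mathcal R$ be the smallest closed set containing all idle cells. By (★) and (★★), $A\cap D=\emptyset$.

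Take a maximum packing of $G\setminus A$. At most $|X\setminus A|+\sum_{K\in\mathcal R}m_K$ of its deals meet $X$ or have two vertices in some $B_K$ with $K\in\mathcal R$. By Lemma 4(i), the others contain the deals of a packing $\mathcal Q$ of $G'$ that avoids $A$.

Apply Lemma 4(ii) to $\mathcal Q$ and the $k$ idle large cells, and discard the deals through $X\cap A$. What remains is a fractional packing of $G\setminus A$ of value at least

$$|\mathcal Q|+|X\setminus A|+\sum_{K\in\mathcal R}m_K+\frac k2\ \ge\ \nu(G\setminus A)+\frac k2 .$$

The claim follows from Lemma 5. □

**Lemma 7** *If $v$ is inessential in $G$, then $\sigma(G\setminus\{v\})\ge\sigma(G)-1$.*

*Proof* Apply Lemma 3 to a maximum packing that avoids $v$. Then $v$ lies in a cell $K$, and we obtain an assignment $f$ with a realization in which the plan and spur of $K$ avoid $v$. Let $g$ be an optimal assignment. We construct an assignment $h$ that agrees with $f$ on $K$ and has at least $k-1$ idle large cells other than $K$.

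If $g$ agrees with $f$ on $K$, take $h=g$. Otherwise, decompose the circulation $f-g$ in $\mathcal N$ into simple cycles of unit flow, each using arcs only in the direction given by the sign of $f-g$. Exactly one unit of $f-g$ passes through $K$, so exactly one cycle contains $K$. Adding this cycle to $g$ gives an assignment $h$ that agrees with $f$ on $K$. The cycle visits the source at most once, so at most one idle cell of $g$ receives a job. Since $K$ is not idle in both $g$ and $h$, the assignment $h$ is as required.

Realize $h$ using the plan and spur of $K$ that avoid $v$. Apply Lemma 4(ii) to all cells, with $\mathcal I$ the set of idle large cells other than $K$. This gives $\nu_f(G\setminus\{v\})\ge\nu+(k-1)/2$, while $\nu(G\setminus\{v\})=\nu$. □

We can now prove the main results.

**Theorem 1** *Every minimal vertex-stabilizer $S$ of a network $G$ satisfies $\nu(G\setminus S)=\nu(G)$. Moreover, given any vertex-stabilizer $S$, one can find in polynomial time a vertex-stabilizer $S'\subseteq S$ with $\nu(G\setminus S')=\nu(G)$.*

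*Proof* Greedily choose a maximal $S'\subseteq S$ with $\nu(G\setminus S')=\nu(G)$. Every player of $S\setminus S'$ is essential in $G\setminus S'$. Lemma 6, applied to $G\setminus S'$, gives $\sigma(G\setminus S')\le\sigma(G\setminus S)=0$. So $S'$ is a vertex-stabilizer, and $S'=S$ if $S$ is minimal. □

**Algorithm 1**

1. Set $S:=\emptyset$.
2. While $\sigma(G\setminus S)>0$, add to $S$ a player $v$ with $\sigma(G\setminus(S\cup\{v\}))<\sigma(G\setminus S)$.

**Theorem 2** *The minimum size of a vertex-stabilizer of a network $G$ is $2(\nu_f(G)-\nu(G))$. Algorithm 1 finds one of this size in polynomial time.*

*Proof* Lemma 5 gives the upper bound. Let $S$ be a smallest vertex-stabilizer, and remove its players one at a time. By Theorem 1, $\nu$ never drops, so each player is inessential when it is removed. By Lemma 7, $|S|\ge\sigma(G)$.

Since $\sigma$ is the minimum size of a vertex-stabilizer, step 2 can always be carried out, and the algorithm stops after $\sigma(G)$ rounds. It remains to compute $\sigma=k$ for a given network. This is a minimum-cost flow problem in $\mathcal N$, with cost 1 on the source arcs of large cells and cost 0 elsewhere.

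The digraph $\mathcal N$ may have exponentially many ports, but few are needed. If $w$ has no neighbour in $K\setminus B$, then $K$ offers one element to $w$ for each edge between them, and we keep all the corresponding arcs. Otherwise, the two failed promotion tests of such a neighbour in Lemma 1 yield two distinct elements that $K$ offers to $w$, and we keep only these. A cell assigned to a port of $w$ has to avoid just one element, namely $\pi(w)$ or the element of the other assigned port. So every assignment can be changed, one cell at a time, into one that uses only kept arcs and has the same idle cells. □

**Theorem 3** *A network is stable if and only if no deal consists entirely of inessential players.*

*Proof* Let $y$ be a cover of weight $\nu$. It vanishes outside every maximum packing, and hence on all inessential players. So they contain no deal.

Conversely, let $G$ be unstable. By Lemma 5, an optimal assignment has an idle large cell $K$. Let $\mathcal R$ be the smallest closed set containing $K$. By (★) and (★★), all of $D$ is inessential. Extending a deal in the plan of $K$ by its two feeds, as in Lemma 4(ii), gives a deal of $G$ inside $D$. □

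**Corollary 1** *Suppose that the players of a network arrive one at a time, each with its edges to earlier players. There is a polynomial-time admission rule that may keep players waiting, never expels an admitted player, and has the following property. After each arrival, the admitted players form a stable network with the same value $\nu$ as the network of all players who have arrived.*

*Proof* After an arrival, the waiting players and the newcomer form a vertex-stabilizer $S$. Compute $S'$ as in Theorem 1, and admit $S\setminus S'$. □

### 3.1 When the deals are given

Let $\mathcal P$ be a packing, not necessarily maximum. A *$\mathcal P$-vertex-stabilizer* is a set $S$ disjoint from $\mathcal P$ such that $\mathcal P$ is part of a stable outcome of $G\setminus S$. Factor-2 approximations are known for the analogous problems on matchings [2, 13]. In typed networks the same factor follows from the half-integrality theorem of [7], even with blocking costs.

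**Theorem 4** *Given a typed network, a packing $\mathcal P$ and costs $c\ge0$ on the players, one can decide in polynomial time whether a $\mathcal P$-vertex-stabilizer exists, and if so find one of at most twice the minimum cost.*

*Proof* For each valuation, add a terminal adjacent to all traders with that valuation. Covers are then the feasible solutions of the LP relaxation of node multiway cut. By [7], this LP has a half-integral optimal solution for all non-negative costs, so the polyhedron of covers has half-integral vertices. Let $F$ be its face defined by $y(P)=1$ for all $P\in\mathcal P$.

If $S$ is a $\mathcal P$-vertex-stabilizer, extend the cover of the stable outcome by the value 1 on $S$. This gives a point of $F$ with $\sum_{v\notin V(\mathcal P)}c_vy_v=c(S)$. Conversely, for any $y\in F$, the players outside $\mathcal P$ with $y_v>0$ form a $\mathcal P$-vertex-stabilizer.

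Separation over $F$ is a shortest-path problem. So in polynomial time we can either find that $F$ is empty or compute a vertex of $F$ minimizing $\sum_{v\notin V(\mathcal P)}c_vy_v$. All its positive entries are at least $\frac12$, which gives the factor 2. □

## 4 Hardness

We first show that the factor in Theorem 4 cannot be improved under the Unique Games Conjecture. The reduction is in the spirit of the one for edge-stabilizers in [2].

**Theorem 5** *A polynomial-time $\alpha$-approximation for the minimum cardinality $\mathcal P$-vertex-stabilizer in typed networks gives one for vertex cover, even if $\mathcal P$ is required to be maximum. Hence, assuming the Unique Games Conjecture, approximation within any constant below 2 is NP-hard.*

*Proof* Let $H$ be a graph on $\{1,\dots,n\}$. Create traders $a_i,b_i$ for $0\le i\le n$, and let $\mathcal P$ consist of the edges $a_ib_i$. Attach $n+1$ further traders as leaves to $a_0$. Give all traders distinct valuations. For each $i\ge1$, add a middleman $x_i$ adjacent to $b_0$ and $a_i$. For each edge $ij$ of $H$, add the edge $b_ib_j$. A packing uses at most one leaf, so its deals have at most $2n+3$ ends. Thus $\mathcal P$ is maximum.

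Let $C$ be a vertex cover of $H$, and block $\{x_i:i\in C\}$. Paying 1 to $a_0$, to $b_i$ for $i\in C$, and to $a_i$ for the other $i\ge1$ gives a stable outcome.

Conversely, let $S$ be a $\mathcal P$-vertex-stabilizer with $|S|\le n$, and let $y$ be the cover of the stable outcome. Some leaf remains, so $y_{a_0}=1$ and $y_{b_0}=0$. If $x_i\notin S$, the deal $b_0x_ia_i$ forces $y_{a_i}=1$ and $y_{b_i}=0$. Hence $\{i:x_i\in S\}$ is a vertex cover of $H$. If $|S|>n$, the whole vertex set of $H$ is a smaller cover. The last statement follows from [11]. □

In a typed network, any two different types may trade. We finally consider more selective rules. Let $R$ be a fixed simple graph without isolated vertices. An *$R$-network* is a multigraph in which some vertices carry a type in $V(R)$. Its deals are the paths whose ends have types adjacent in $R$. Packings, stability and vertex-stabilizers are defined as before.

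**Theorem 6** *If $R$ is complete multipartite, Theorems 1–3 hold for $R$-networks. Otherwise it is NP-hard to decide whether an $R$-network is stable, and some $R$-network $G$ has a minimal vertex-stabilizer $S$ with $\nu(G\setminus S)<\nu(G)$.*

*Proof* In the first case, use the part containing a trader's type as its valuation.

In the second case, non-adjacency in $R$ is not transitive. So there are distinct types $a,b,c$ such that $ab$ is the only edge among them. Let $d$ be a neighbour of $c$; then $d\notin\{a,b\}$. We adapt the reduction for two-commodity flow of Even, Itai and Shamir [6].

Take a 3-SAT formula with $n$ variables and $q$ clauses, each with three literals. The network $N$ has vertices $z_0,\dots,z_n$, where $z_0$ has type $a$, $z_n$ has type $b$, and the others have no type. Join $z_{i-1}$ to $z_i$ by two internally disjoint paths, one for each literal of the $i$-th variable. The inner vertices of such a path are the occurrences of its literal, and they have type $c$. For each clause, add a vertex of type $d$ adjacent to its three occurrences.

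Every deal has a clause vertex as an end or joins $z_0$ to $z_n$, so $\nu_f(N)\le q+1$. To attain this bound, give weight $\frac12$ to the $z_0$–$z_n$ path through all positive literals, to the one through all negative literals, and to two edges at each clause vertex. Taking one edge at each clause vertex shows that $\nu(N)\ge q$.

A packing of size $q+1$ consists of a $z_0$–$z_n$ path that avoids the clause vertices, and one deal through each clause vertex. The path selects one literal of each variable. Declaring the selected literals false satisfies the formula, because each clause vertex has a neighbour off the path. Conversely, a satisfying assignment gives such a packing. So $N$ is stable if and only if the formula is satisfiable.

Now take an unsatisfiable formula, so that $\nu(N)=q$ and $\nu_f(N)=q+1$. Both $N\setminus\{z_0\}$ and $N\setminus\{z_n\}$ are stable with value $q$, since the clause vertices meet all their deals. Let $G$ consist of $N$, a copy $N'$, and the edge $z_0z_n'$. Then $\nu(G)=2q+1$ and $\nu_f(G)\ge2q+2$, so $G$ is unstable. Removing only one of $z_0,z_n'$ leaves $N'$ or $N$ as an unstable component. Removing both leaves a stable network of value $2q$. Thus $\{z_0,z_n'\}$ is a minimal vertex-stabilizer that loses value. □
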